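# The first layer of a deep machine limits how sharp its Occam's razor can be

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep-layered machine of random Boolean functions produces a typical function $F$ of $k$ arguments with probability about $2^{-K(F)}$, where $K$ is Kolmogorov complexity. We ask how nearly any architecture can obey this law for *every* $F$. Suppose the first-layer nodes are independent, uniformly random functions of at least $r$ arguments each. Then, for any upper layers chosen independently of them, $\Pr(F)\le 2^{-(2^r-1)I(F)/r}$, where $I$ is the average sensitivity. The constant is optimal, and it forces an error of at least $2^r-O(\log k)$ bits on some output. For $r\ge k/2$ we match this within a factor $O(k)$ using only uniformly random nodes. This lowers the worst-case error from about $2^k$ bits to $O(k2^{k/2})$. Our wiring is uncomputable, doubly exponentially large and exponentially deep. For a fixed wiring of uniformly random nodes, all three features are unavoidable.

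---

When the parameters of a complex system are set at random, simple behaviors tend to be far more likely than complicated ones [1, 2]. The strongest form of this bias is the law
$$\Pr(F)\approx 2^{-K(F)},$$
under which every regularity of an output makes it more probable.

Fink recently derived this scaling in a solvable model [3]. His machine has $k$ nodes per layer, each a uniformly random Boolean function of the whole layer below. At depths of order $2^k$ he finds $\Pr(F)=2^{-K(F)+O(k)}$ for almost all functions of each Hamming weight.

The exceptions, however, are the functions with structure beyond their weight. Parity has a very short description, yet this machine makes it no more likely than any other balanced truth table. Could a different width, depth or wiring extend the law to all outputs?

Here we show that the first layer sets a limit. If its nodes are independent, uniformly random functions of at least $r$ arguments each, the probability of every output decays exponentially in its average sensitivity. The rate is at least $(2^r-1)/r$, whatever independently chosen layers lie above, and this rate cannot be improved.

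We then construct machines that approach the limit. With freely designed upper layers, the least possible worst-case error in the law is $(1+o(1))k2^r$ bits when $r=o(k/\log k)$. With every node uniformly random, it is $2^r$ up to a factor $O(k)$ when $r\ge k/2$. For uniformly random nodes and smaller $r$, our upper and lower bounds do not meet.

Finally, width cannot replace depth. Any fixed wiring of uniformly random nodes that obeys the law for all outputs, even to within $2^{k-1}$ bits, has depth exponential in $k$.

## Rewired machines

A **random machine** is a finite layered network with fixed wiring. Layer zero holds the arguments $x_1,\dots,x_k$. Every node above reads a set of nodes in the layer below and computes an independent, uniformly random Boolean function of them. The size of that set is its *fan-in*. The last layer is a single output node, and the *depth* $n$ is the number of layers above the arguments.

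A **hybrid machine** has a first layer of the same kind, but its output is an arbitrary Boolean function $\Phi$ of the first-layer values. We allow $\Phi$ to be drawn from any distribution, independently of the first-layer truth tables. Every random machine is thus a hybrid machine.

We measure how well a machine obeys the law by its worst-case error
$$\Delta=\max_F\,\bigl|\log\Pr(F)+K(F)\bigr|.$$
Logarithms are base two, $\ell=2^k$, and $K(F)$ is the prefix complexity of the $\ell$-bit truth table. We use three standard facts [4]:

- $\sum_F2^{-K(F)}\le1$.
- Each member of a list of $M$ functions computable from $k$ has $K(F)\le\log M+O(\log k)$.
- (Coding theorem.) Suppose weights $\mu_{k,r}(F)\ge0$, with $r\le k$, are approximable from below by one algorithm and satisfy $\sum_F\mu_{k,r}(F)=O(1)$. Then $\mu_{k,r}(F)\le2^{-K(F)+O(\log k)}$.

## Sensitivity bias

Let $I_i(F)$ be the fraction of inputs at which flipping $x_i$ changes $F$. The average sensitivity is $I(F)=\sum_iI_i(F)$.

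We also need a block version of the Hamming entropy. Choose a set $U$ of $u$ arguments and fix the others uniformly at random. This leaves a random truth table of $2^u$ bits. Let $S_u(F)$ be its Shannon entropy, averaged over $U$. If $F$ has Hamming weight $w$, then $S_0(F)=H_2(w/\ell)$, the binary entropy.

**Theorem 1.** *In any hybrid machine whose first-layer nodes all have fan-in at least $r\ge1$, every function $F$ satisfies*
$$-\log\Pr(F)\ \ge\ S_0(F)+\frac{2^r-1}{r}\,I(F), \tag{1}$$
*and, for each $0\le u\le k$,*
$$-\log\Pr(F)\ \ge\ \frac{2^r}{(1+u/k)^r}\,S_u(F). \tag{2}$$

Both inequalities are established in the *Proof* section. There we also show that conditioning a random machine on a nonconstant output weakens them by at most $\log e$ bits.

Equation (1) is exact for parity, which has $S_0=1$ and $I=k$. Let $k=mr$, split the arguments into $m$ blocks with one node each, and let $\Phi$ be the XOR of these nodes. The output is parity exactly when every node computes the parity of its block or its complement, with an even number complemented. This has probability $2^{m-1}2^{-m2^r}$, giving equality in (1).

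Little is lost if the upper layers are random too. Combine the $m$ nodes in pairs, layer by layer, passing any unpaired node through a one-input node. This takes $m-1$ two-input nodes and at most $m-1$ one-input nodes. Each computes the XOR of its inputs, up to complement, with probability $1/8$ or $1/2$ respectively. Complementary outputs are equally likely, so this random machine has
$$-\log\Pr(\text{parity})\le(2^r+3)\,k/r .$$

At $r=k$ and $u=0$, equation (2) reads $\Pr(F)\le2^{-\ell H_2(w/\ell)}$. The asymptotic formula of [3] is within a factor $2^{O(k)}$ of this ceiling. To favor structured outputs substantially more, one must therefore change the first layer.

## Simplicity bias for every output

Let $\Delta_{\rm ran}(k,r)$ and $\Delta_{\rm hyb}(k,r)$ be the infima of $\Delta$ over random and hybrid machines whose first-layer fan-ins are all at least $r$.

**Theorem 2.** *For large $k$ and all $1\le r\le k$,*
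$$\frac{2^r-1}{r}\,k-O(\log k)\ \le\ \Delta_{\rm hyb}\ \le\ \Delta_{\rm ran}\ \le\ k2^r+65\,k2^{k/2}. \tag{3}$$
*The upper bound is achieved by a random machine of depth $O(2^k)$ in which every fan-in is at most $8k$. Moreover $\Delta_{\rm hyb}\le k2^r$, and*
$$\Delta_{\rm hyb}=(1+o(1))\,k2^r\qquad\text{if } r=o(k/\log k). \tag{4}$$

In particular, hybrid machines can extend the $O(k)$ error of [3] to all outputs if and only if $r$ stays bounded.

The lower bound in (3) is (1) applied to parity, for which $K=O(\log k)$.

For the lower bound in (4), take $u=\lceil\log 4k\rceil$. A uniformly random function has the same truth table on two given parallel $u$-dimensional subcubes with probability $2^{-2^u}\le2^{-4k}$. There are at most $2^{3k}$ such pairs, so some function has no coincidence and hence $S_u=k-u$. The first such function has $K=O(\log k)$. By (2),
$$\Delta\ge(k-u)\,2^re^{-ur/k}-O(\log k)=(1-o(1))\,k2^r .$$

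For the hybrid upper bound, use $k$ first-layer nodes, where node $i$ reads $x_i$ and the next $r-1$ arguments cyclically. With probability $2^{-k2^r}$, this layer copies its input unchanged. Draw $\Phi$ with probability $2^{-K(\Phi)}/Z$, where the normalizer satisfies $2^{-O(\log k)}\le Z\le1$. Then $\Pr(F)\ge2^{-K(F)-k2^r}$. The coding theorem, applied to $Z\Pr(F)$, gives $\Pr(F)\le2^{-K(F)+O(\log k)}$.

Thus, in the range of (4), no amount of redundancy in a random first layer does asymptotically better than waiting for it to be the identity.

The upper bound for random machines is harder, since only the wiring is at our disposal. Its main step is that for every $F$, even an incompressible one, some random machine has
$$\Pr(F)\ge2^{-64k\sqrt\ell}. \tag{5}$$
Every function has a circuit of $O(\sqrt\ell)$ AND gates with unbounded fan-in and negated inputs [7]. A wide random node is almost never an AND gate. But random nodes are good hash functions [8], and after hashing, a wide AND reduces to a test on $O(k)$ bits. The *Proof* section builds one such module for each $F$ and connects it to the output through a path that transmits with probability about $2^{-K(F)}$.

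## Size and depth

This construction stores $K$ in its wiring, so it cannot be computed from $k$. A standard diagonal argument shows that this is unavoidable. In any computable family of random machines, the first least likely function has $K=O(\log k)$ and probability at most $2^{-\ell}$. Large size and depth are unavoidable as well.

**Theorem 3.** *For large $k$, a random machine with $\Delta\le\ell/2$ has more than $2^{\ell/20}$ nodes. If all its fan-ins are at most $f$, where $f\ge2$, its depth satisfies*
$$n\ge\frac{\ell}{20\log f}. \tag{6}$$
*With no restriction on width or fan-in, it still satisfies*
$$n\ge c\sqrt{\ell/k}, \tag{7}$$
*where $c>0$ is an absolute constant.*

Among machines with fan-in $O(k)$, the depth in Theorem 2 is therefore optimal up to a factor $O(\log k)$. This is the same scale, $2^k$, at which the law appears for typical outputs in [3].

## Discussion

Earlier theory concerns particular ensembles. De Palma, Kiani and Lloyd showed that wide random neural networks are insensitive to bit flips [9]. Mozeika, Li and Saad found the output distributions of randomly wired machines of infinite width [10]. Lefmann and Savický related probability to formula size in random AND/OR trees [11]. Musat related the least weight norm of a looped network to $K$, with partial negative results for the induced priors [12].

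Theorem 1 instead covers all wirings and all upper layers at once. Its closest antecedents are Finner's inequality [5] and the entropy proof of tail bounds for read-$k$ families by Gavinsky, Lovett, Saks and Srinivasan [6]. These yield the case $u=0$ of (2), and we apply their method to subcubes for general $u$. The exact constant in (1) needs a further step, which follows the entropy as a random subcube grows.

| Paper | Machines | Outputs | Error in bits |
|---|---|---|---|
| Fink [3] | Complete wiring, depth of order $2^k$ | Almost all of each weight | $O(k)$ |
| This work | Complete wiring, any depth | All | At least $2^k-O(\log k)$ |
| This work | Best random, $r\ge k/2$ | All | Between $2^r-O(\log k)$ and $66k2^r$ |
| This work | Best hybrid, $r=o(k/\log k)$ | All | $(1+o(1))k2^r$ |

TABLE I: **Accuracy of the law $\Pr(F)\approx2^{-K(F)}$.**

These results separate two razors. The bound in terms of sensitivity is built in, since no wiring can remove it. It also covers any neural network that first embeds each block of $r$ bits through its own table of i.i.d. vectors, sampled from finitely many fair bits, with later weights drawn independently. The Kolmogorov razor depends on the wiring. The same unbiased local rules can obey it for every output to within $O(k\sqrt\ell)$ bits or, by (5), exceed it by nearly $\ell$ bits on an incompressible output.

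What remains open is the best error for random machines with small first-layer fan-in. At $r=1$ we know only that it lies between $(2-o(1))k$ and $O(k2^{k/2})$. We conjecture that it is $2^{k/2+o(k)}$.

## Proof

**Entropy deficits.** It suffices to prove Theorem 1 for fixed $\Phi$, since upper bounds on $\Pr(F)$ survive averaging. Assume $\Pr(F)>0$.

Let first-layer node $j$ read the set of arguments $V_j$. An *entry* is a pair $\xi=(j,a)$ with $a\in\{0,1\}^{V_j}$, and an input $x$ *consults* it if $x$ agrees with $a$ on $V_j$. Let $\Omega$ be the set of entries, in a fixed order. For a subcube $Q$, let $\Omega_Q$ be the entries consulted by its points.

Draw $\omega\in\{0,1\}^\Omega$ uniformly from the assignments that produce $F$. For disjoint $A,B\subseteq\Omega$, define
$$D(B\mid A)=|B|-H(\omega_B\mid\omega_A),\qquad D(B)=D(B\mid\varnothing),$$
where $H$ is Shannon entropy. Then $D(\Omega)=-\log\Pr(F)$. The deficit $D(B\mid A)$ is nonnegative and cannot decrease when $A$ grows. The chain rule gives $D(A\cup B)=D(A)+D(B\mid A)$ and
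$$D(B\mid A)=\sum_{\xi\in B}D(\xi\mid A\cup B_{<\xi}), \tag{8}$$
where $B_{<\xi}$ is the set of entries of $B$ that precede $\xi$.

**Equation (2).** Let $Q$ have a uniformly random set $U$ of $u$ free coordinates, with the others fixed uniformly. Under unconditioned tables, the output on $Q$ has a distribution $\pi_U$ that does not depend on the fixed values. Indeed, each node supplies independent fair bits indexed by $\{0,1\}^{V_j\cap U}$.

Every possible value of $\omega_{\Omega_Q}$ produces the restriction $F|_Q$. Entropy is at most the logarithm of the support size, so $D(\Omega_Q)\ge-\log\pi_U(F|_Q)$. Gibbs' inequality then gives
$$\mathbb E\,D(\Omega_Q)\ge S_u(F). \tag{9}$$

For an entry $\xi$ of node $j$, choose $V\subseteq V_j$ with $|V|=r$. Then
$$\Pr(\xi\in\Omega_Q)\le\mathbb E\,2^{-|V\setminus U|}=2^{-r}\sum_{W\subseteq V}\Pr(W\subseteq U)\le2^{-r}(1+u/k)^r .$$
By (8) and monotonicity,
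$$\mathbb E\,D(\Omega_Q)\le\sum_{\xi}\Pr(\xi\in\Omega_Q)\,D(\xi\mid\Omega_{<\xi})\le2^{-r}(1+u/k)^rD(\Omega).$$
Together with (9), this proves (2).

**Equation (1).** Now let each coordinate of $Q$ independently be free with probability $\rho$, and otherwise be a fair bit. Set $J(\rho)=\mathbb E\,D(\Omega_Q)$, a polynomial in $\rho$. We have $J(1)=-\log\Pr(F)$, and $J(0)\ge S_0(F)$ by (9).

Fix a coordinate $i$, and let $R$ be the random subcube in the other $k-1$ coordinates. Split the entries consulted by $R\times\{0,1\}$ into three sets. Let $A$ contain those whose nodes do not read $x_i$. Let $B^0$ and $B^1$ contain the rest, according to the value of $x_i$.

The probabilities that $x_i$ is free, 0 or 1 have derivatives $1$, $-\frac12$ and $-\frac12$. Coordinate $i$ therefore contributes to $J'(\rho)$ the term
$$\mathbb E\Bigl[D(A\cup B^0\cup B^1)-\tfrac12D(A\cup B^0)-\tfrac12D(A\cup B^1)\Bigr].$$
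This equals $\frac12\mathbb E[D(B^1\mid A\cup B^0)+D(B^0\mid A\cup B^1)]$. By monotonicity,
$$J'(\rho)\ge\sum_i\delta_i(\rho),\qquad \delta_i(\rho)=\tfrac12\,\mathbb E\bigl[D(B^0\mid A)+D(B^1\mid A)\bigr]. \tag{10}$$

We first bound $\delta_i(0)$. Here $R$ is a point, so $R\times\{0,1\}$ is an edge of the cube. Given $\omega_A$, the outputs at its ends are $g(\omega_{B^0})$ and $g(\omega_{B^1})$ for one and the same Boolean function $g$. Let $p$ be the fraction of arguments on which $g=1$. If $F$ changes along the edge, then one of these two vectors is confined to $g^{-1}(1)$ and the other to $g^{-1}(0)$. Hence
$$D(B^0\mid A)+D(B^1\mid A)\ge\mathbb E_{\omega_A}\log\frac1{p(1-p)}\ge2 .$$
Averaging over the edge gives $\delta_i(0)\ge I_i(F)$.

Next we show that $\delta_i$ grows with $\rho$. Take an entry $\xi=(j,a)$ with $i\in V_j$, and write $\sigma=a_i$. It lies in $B^\sigma$ with probability $((1+\rho)/2)^{|V_j|-1}$. By (8), summing over all such entries,
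$$\delta_i(\rho)=\frac12\sum_\xi\Bigl(\frac{1+\rho}2\Bigr)^{|V_j|-1}d_\xi(\rho),$$
where $d_\xi(\rho)$ is the mean of $D(\xi\mid A\cup B^\sigma_{<\xi})$ given $\xi\in B^\sigma$.

Given $\xi\in B^\sigma$, select a point of $R$ by filling its free coordinates in $V_j$ according to $a$, and its other free coordinates with fair bits. This point agrees with $a$ on $V_j\setminus\{i\}$ and is uniform elsewhere. That is exactly the conditional distribution of $R$ at $\rho=0$. Replacing $R$ by the point shrinks $A\cup B^\sigma_{<\xi}$, so $d_\xi(\rho)\ge d_\xi(0)\ge0$. Since $|V_j|\ge r$,
$$\delta_i(\rho)\ge(1+\rho)^{r-1}\delta_i(0)\ge(1+\rho)^{r-1}I_i(F).$$
Integrating (10), with $\int_0^1(1+\rho)^{r-1}d\rho=(2^r-1)/r$, proves (1). ∎

**Nonconstant outputs.** Suppose a random machine has a nonconstant output with probability $q>0$. The XOR of $t=\lfloor1/q\rfloor$ independent copies is a hybrid machine with the same $r$. Exactly one copy is nonconstant with probability
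$$tq(1-q)^{t-1}\ge\bigl(t/(t+1)\bigr)^t\ge1/e .$$
Since complementary outputs are equally likely, the XOR then has the distribution of one copy conditioned to be nonconstant. Applying Theorem 1 to the XOR bounds that distribution, with an extra factor $e$.

**Equation (5).** Let $b$ be the power of two with $2k<b\le4k$. A *bundle* is a set of $b$ nodes that all read the same inputs.

A *funnel* of height $h$ sits on at most $2^h$ nodes of one layer. Split these nodes into pairs, possibly leaving one alone, and place a bundle above each group. Group the bundles in the same way and repeat, for $h$ layers in all. A lone bundle is simply read by a new bundle. The top layer is a single bundle, and all fan-ins are at most $2b\le8k$.

A bundle maps two different inputs to the same output with probability $2^{-b}$. Following the bundles above a node where two fixed bottom patterns differ, we find
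$$\Pr(\text{the two patterns collide at the top})\le h2^{-b}. \tag{11}$$

A *detector* is a funnel of height $k$ followed by a complete binary tree of $b-1$ two-input nodes. Fix a target pattern $\tau$ and the functions computed by the detector's input nodes. As $x$ varies, these nodes show at most $\ell$ patterns. By (11), with probability at least $1-\ell k2^{-b}\ge1/2$, none of those different from $\tau$ collides with it. One assignment of tables makes the tree test for the image of $\tau$, and it has probability $16^{-(b-1)}$. So with probability at least $2^{-4b}\ge2^{-16k}$, the detector outputs 1 exactly when its inputs show $\tau$.

Write $x=(y,z)$, with $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$ bits. The *module* for $F$ has three stages.

1. For every $\alpha$ and every $\beta$, detectors test $y=\alpha$ and $z=\beta$.
2. For every $\beta$, a detector reads the test $z=\beta$ and all tests $y=\alpha$ with $F(\alpha,\beta)=0$. Its target is 1 on the first and 0 on the rest. It thus fires exactly when $z=\beta$ and $F(x)=1$.
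3. One detector reads all of stage 2, with the all-zero target. It computes $1-F$.

There are at most $4\sqrt\ell$ detectors, so all succeed with probability at least $2^{-64k\sqrt\ell}$. Complementing the last table shows that $F$ is as likely as $1-F$, proving (5). All modules have the same depth, $O(k)$.

**The upper bound in (3).** Begin with the cyclic first layer of $k$ nodes used for the hybrid bound. Above it, place one module for each of the $2^\ell$ functions $G$.

Let $L=1+\max_GK(G)\le2\ell$. On the output of module $G$ put a *stalk*. This is a funnel of height $L-K(G)$, followed by $K(G)+1$ layers of one node each, every such node reading the stalk's previous layer. All stalks end in the same layer. Finish with a funnel of height $\ell$ on their $2^\ell$ tips and an output node that reads its top bundle. The total depth is $O(\ell)$.

Each stalk computes a function of one bit. Call it *open* if this function is nonconstant. The stalks are open independently, with probabilities
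$$s_G=(1-2^{-b})^{L-K(G)}\,2^{-K(G)-1}\in\bigl[2^{-K(G)-2},\,2^{-K(G)-1}\bigr].$$

The output is $F$ if the following events occur in turn:

- The first layer copies its input, with probability $2^{-k2^r}$.
- Module $F$ computes $F$, with probability at least $2^{-64k\sqrt\ell}$.
- Stalk $F$ is the only open stalk, with probability at least $s_F(1-\sum_Gs_G)\ge2^{-K(F)-3}$.
- The last funnel separates the two tip patterns corresponding to $F(x)=0$ and $F(x)=1$, and the output node labels them correctly. By (11), this has probability at least $1/8$.

Therefore
$$-\log\Pr(F)\le K(F)+k2^r+64k\sqrt\ell+6 .$$

For the opposite inequality, let $P_{\mathcal O}$ be the output distribution given that the set of open stalks is $\mathcal O$. An open stalk is equally likely to copy or negate its input, and a closed one is equally likely to be 0 or 1. So $P_{\mathcal O}$ is computable from $k$, $r$ and $\mathcal O$, without knowing $K$. We have
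$$\Pr(F)\le\mu_{k,r}(F):=\sum_{\mathcal O}P_{\mathcal O}(F)\prod_{G\in\mathcal O}2^{-K(G)} .$$
These weights are approximable from below because $2^{-K}$ is. Their sum is $\prod_G(1+2^{-K(G)})\le e$. The coding theorem gives $-\log\Pr(F)\ge K(F)-O(\log k)$, completing Theorem 2. ∎

**Size and equation (6).** Call a random machine *small* if it has at most $N=\lfloor2^{\ell/20}\rfloor$ nodes, and set $M=2^{\ell/8}$. For large $k$ there are at most $N2^{N(N+k)}\le2^M$ small machines.

Call $F$ *likely* for a machine if $\Pr(F)\ge2^{-3\ell/4}$. At most a fraction $2^{-\ell/4}$ of functions are likely for any one machine. Draw a list of $M$ independent uniform functions. The probability that some small machine makes them all likely is at most $2^M2^{-M\ell/4}<1$. Hence there is a list for which no small machine does so, and the first such list is computable from $k$.

Its members have $K\le\ell/8+O(\log k)$. A machine with $\Delta\le\ell/2$ gives each of them probability at least
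$$2^{-5\ell/8-O(\log k)}\ge2^{-3\ell/4}+2^{-\ell}.$$
We conclude:

$(*)$ *If $\Delta\le\ell/2$, no small machine reproduces all the output probabilities to within $2^{-\ell}$.*

In particular, more than $2^{\ell/20}$ nodes feed the output. With fan-in at most $f$ there are at most $f^n$ such nodes, which proves (6).

**Equation (7).** We show that every shallow machine can be pruned to a small one, contradicting $(*)$.

We use a theorem of Lovett, Wu and Zhang [13, Theorem 1.1]. There is an absolute constant $C$ such that any OR of ANDs, each on at most $n$ variables, can be cut down to at most
$$T=\bigl(2+n^{-1}\log(1/\varepsilon)\bigr)^{Cn}$$
of its own terms, while changing its value on at most a fraction $\varepsilon$ of assignments. Take $\varepsilon=2^{-2\ell}$, so that $T=2^{O(nk)}$.

We also use the correspondence between damage spreading and percolation [14]. Fix two inputs $x$ and $x'$. If all parents of a node (the nodes it reads) agree on them, so does the node. Otherwise it consults two different entries and disagrees with probability $1/2$, independently of the other nodes in its layer and of the layers below. Now declare every node *active* independently with probability $1/2$. The set of disagreeing nodes is distributed as the set reachable from $\{i:x_i\ne x_i'\}$ along active paths.

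For each node $v$ above the first layer and each argument $i$, consider the event that an active path leads from $i$ to a parent of $v$. It is an OR of ANDs on at most $n$ variables each. Cut it down to at most $T$ paths, and keep the wires into $v$ from the parents where these paths end. Doing this for every $i$ keeps at most $kT$ wires into $v$. First-layer nodes keep all their wires.

Delete the remaining wires and all nodes that no longer feed the output. At most $(kT)^n=2^{O(n^2k)}$ nodes remain. For a suitable constant $c$, the pruned machine is therefore small whenever $n<c\sqrt{\ell/k}$.

Call a remaining node *faithful* if, in the original machine, its kept parents distinguish every pair of inputs that its full set of parents distinguishes. For a given pair, failure requires one of the $k$ events above to differ from its shortened version, so it has probability at most $k\varepsilon$. All remaining nodes are thus faithful except with probability at most $N\ell^2k\varepsilon\le2^{-\ell}$.

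Finally, couple the two machines layer by layer. Suppose the remaining nodes below $v$ compute the same functions in both, and $v$ is faithful. Then the parents of $v$ induce the same partition of $\{0,1\}^k$ in both machines. In each, $v$ assigns independent fair bits to the parts, so we can give it the same function. The two outputs therefore agree except with probability at most $2^{-\ell}$. This contradicts $(*)$ and proves (7). ∎

## References

1. K. Dingle, C. Q. Camargo and A. A. Louis, Nat. Commun. **9**, 761 (2018).
2. C. Mingard, H. Rees, G. Valle-Pérez and A. A. Louis, Nat. Commun. **16**, 220 (2025).
3. T. Fink, *Deep-layered machines have a built-in Occam's razor*, arXiv:2603.01217 (2026).
4. M. Li and P. Vitányi, *An Introduction to Kolmogorov Complexity and Its Applications*, 4th ed. (Springer, 2019).
5. H. Finner, Ann. Probab. **20**, 1893 (1992).
6. D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan, *A tail bound for read-k families of functions*, arXiv:1205.1478.
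7. V. Dančík, Inf. Process. Lett. **57**, 31 (1996).
8. J. L. Carter and M. N. Wegman, J. Comput. Syst. Sci. **18**, 143 (1979).
9. G. De Palma, B. T. Kiani and S. Lloyd, *Random deep neural networks are biased towards simple functions*, arXiv:1812.10156.
10. A. Mozeika, B. Li and D. Saad, Phys. Rev. Lett. **125**, 168301 (2020).
11. H. Lefmann and P. Savický, Random Struct. Algorithms **10**, 337 (1997).
12. T. Musat, *Minimum neural weight norm = Kolmogorov complexity*, arXiv:2605.10878 (2026).
13. S. Lovett, K. Wu and J. Zhang, *Decision list compression by mild random restrictions*, arXiv:1909.10658.
14. B. Derrida and D. Stauffer, Europhys. Lett. **2**, 739 (1986).
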